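# A Convex Modified Equation for Noisy Momentum Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider momentum methods with noisy gradients for $L$-smooth convex minimization. Their continuous-time model is a forced Euler–Lagrange stochastic differential equation (SDE), which we take on a finite time interval with smooth coefficients. For Gaussian noise, or more generally continuous martingale noise, and a step-size that is a small multiple of $1/L$, we show that Nesterov's method follows the *same* SDE for a modified objective, path by path and with high probability. The modified objective has more variables, is smooth and convex, and does not depend on the realization of the noise. The error is dimension-free and depends on $L$ only through the product of $L$ and the step-size.

Consequently, bounds on the expected objective residual or squared distance that hold for the SDE, uniformly in dimension and smoothness, hold for the method with asymptotically the same constants. No discrete Lyapunov function for the rate is needed. The results also cover the heavy ball method, with step-sizes that are a small multiple of $1/L^2$.

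## 1 Introduction

Continuous-time models are a standard tool for designing and analyzing first-order methods. Su et al. [2016] derived a second-order ODE for the accelerated gradient method (NAG) of Nesterov [1983], and Wibisono et al. [2016] obtained it from a Lagrangian. Shi et al. [2022] added a gradient correction term that distinguishes NAG from the heavy ball method. Maskan et al. [2023] interpreted this term as an external force and used the resulting equations to design a method for noisy gradients.

In this line of work a convergence rate is usually proved twice, once for the model and once for the algorithm. The reason is that the usual approximation theorems do not connect the two on the time scale of acceleration. On an interval of length $T$, Gronwall's inequality produces a factor $e^{C\sqrt L\,T}$, and $\sqrt L\,T$ is essentially the number of iterations of an accelerated method. Exponential sensitivity does occur for NAG on convex functions [Attia and Koren, 2021]. It is therefore unclear whether a theorem about the model, as opposed to a particular proof, says anything about the algorithm.

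Our main contribution is a positive answer for noisy gradients. We keep the equation and the noise, and we change the objective. A worst-case theorem for the SDE applies to every convex function, so it applies to the modified one. The difficulty is that the modified objective must be chosen before the noise is drawn. One convex function has to reproduce a continuum of possible runs, which can pass through the same point under different forces.

The paper is organized as follows. In Section 2, we show that a fixed convex potential can carry out any causal rule for switching between affine minorants, subject to an explicit energy budget. In Section 3, we show that noisy momentum methods with small steps need only a small budget, which gives the modified equation. In Section 4, we deduce that the worst-case constants of the method converge to those of the SDE. The proofs are in the Appendix.

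**Problem template and notation.** We minimize $f:\mathbb R^d\to\mathbb R$. For $\mu\ge0$, let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions (convex if $\mu=0$), in any finite dimension, that have an $L$-Lipschitz gradient and a minimizer $x^*$. We write $f^*=f(x^*)$ and $\mathcal F_{\mu,\infty}=\bigcup_L\mathcal F_{\mu,L}$, and we take $L\ge1$. Throughout, we fix $T>0$, $\mu\ge0$, a friction $a\in C^1[0,T]$ and a positive gain $b\in C^2[0,T]$.

**The low-resolution SDE.** For a continuous input $W$ with $W(0)=0$, consider

$$
dX=V\,dt,\qquad dV=-a(t)V\,dt-b(t)\big(\nabla f(X)\,dt+dW\big),\qquad X(0)=x_0,\quad V(0)=0. \tag{1}
$$

This is the forced Euler–Lagrange equation of $e^{\alpha_t+\gamma_t}\big(\frac12\|e^{-\alpha_t}\dot X\|^2-e^{\beta_t}f(X)\big)$, with $a=\dot\gamma_t-\dot\alpha_t$, $b=e^{2\alpha_t+\beta_t}$, and the noise as the only external force. It has a unique solution for each input path.

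We call $W$ *admissible with level $\sigma$* if it is a continuous martingale with $d\operatorname{tr}\langle W\rangle_t\le\sigma^2dt$.

**The noisy momentum method.** Let $h=T/N$, $t_k=kh$, $b_k=b(t_k)$ and $w_k=W(t_{k+1})-W(t_k)$. Fix $\theta\ge0$, and let $\beta_k=1-ha(t_k)+O(h^2)$ be deterministic, with a fixed implied constant. Starting from $x_0$ and $p_0=0$, set

$$
\begin{aligned}
\hat g_k&=\nabla f(x_k)+w_k/h,\\
p_{k+1}&=\beta_k\,(p_k-hb_k\hat g_k),\\
x_{k+1}&=x_k+hp_{k+1}-\theta h^2b_k\hat g_k .
\end{aligned} \tag{2}
$$

If $W$ is a Brownian motion with covariance $\Sigma$, the gradient errors are i.i.d. Gaussian with covariance $\Sigma/h$.

The parameter $\theta$ is the strength of the gradient correction. The choice $\theta=0$ is the heavy ball method. The choice $\theta=1$ is NAG with step-sizes $s_k=h^2b_k$:

$$
y_{k+1}=x_k-s_k\hat g_k,\qquad x_{k+1}=y_{k+1}+\beta_k(y_{k+1}-y_k),\qquad y_0=x_0 .
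$$

## 2 Feedback Forces from a Convex Potential

An algorithm evaluates a gradient and keeps using it after the point has moved. In mechanical terms, it replaces the objective by an affine minorant and switches minorants at discrete times. In this section, we realize such switching with one time-independent convex function.

Let $f\in\mathcal F_{\mu,\infty}$ with $x^*=0$ and $f^*=0$, and put $\bar f=f-\frac\mu2\|\cdot\|^2$. This function is convex and nonnegative. Let $W$ be any random continuous path with $W(0)=0$, and let $0=t_0<\dots<t_N=T$ be any partition.

A *feedback rule* is a sequence of random affine functions $\ell_0,\dots,\ell_{N-1}\le\bar f$ such that $\ell_k$ is a measurable function of $W|_{[0,t_k]}$ and $\ell_0(x_0)=\bar f(x_0)$. Its trajectory starts at rest at $x_0$ and solves

$$
dX=V\,dt,\qquad dV=-aV\,dt-b\big((\nabla\ell_k+\mu X)\,dt+dW\big)\qquad\text{on }[t_k,t_{k+1}]. \tag{3}
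$$

The switch at $t_k$ raises the potential energy by $S_k=(\ell_k-\ell_{k-1})(X(t_k))$. We charge this amount to a budget with initial value $B_0>0$:

$$
B(t)=e^{-A(t)}\Big(B_0-\sum_{j=1}^ke^{A(t_j)}S_j\Big)\ \text{ on }[t_k,t_{k+1}],
\qquad A(t)=\int_0^ta+\frac12\log\frac{b(t)}{b(0)} . \tag{4}
$$

Let $\mathcal G$ be the event that

$$
B(t)>2\,(\bar f-\ell_k)(X(t))\qquad\text{for all }k<N\text{ and all }t\in[t_k,t_{k+1}]. \tag{5}
$$

**Theorem 2.1.** *For every feedback rule, $B_0>0$ and $\varepsilon>0$, there are a dimension $d'$, a point $z_0\in\mathbb R^{d'}$ and a function $\hat f\in\mathcal F_{\mu,\infty}$ on $\mathbb R^{d+d'}$, all deterministic, with the following properties.*

1. *The function $\hat f$ attains its minimum value $0$ at the origin, $\|z_0\|\le\varepsilon$, and $\hat f(x_0,z_0)\le f(x_0)+B_0+\varepsilon$.*
2. *Let $\hat X$ solve (1) with objective $\hat f$, initial point $(x_0,z_0)$ and input $(W,0)$. With probability at least $\mathbb P(\mathcal G)-\varepsilon$,*
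$$
\|\hat X(t)-(X(t),0)\|\le\varepsilon\quad\text{and}\quad \hat f(\hat X(t))\ge f(X(t))-\varepsilon\qquad\text{for all }t\in[0,T].
$$

The proof is in Appendix A.1. The added variables are fast harmonic oscillators of very small amplitude. Their energy is the budget $B$, their position encodes the time, and their relative phases record the past of the noise. States that belong to different times or different histories are almost orthogonal. This orthogonality allows one convex function to exert different forces at the same point $x$.

**Remark 2.2.** Theorem 2.1 makes no assumption on the law of $W$, and the rule may be discontinuous in $W$. If $f$ is $L$-smooth and $\ell_k$ is tangent to $\bar f$ at a point $x_k$, then

$$
S_k\le\tfrac L2\|X(t_k)-x_{k-1}\|^2,\qquad(\bar f-\ell_k)(X(t))\le\tfrac L2\|X(t)-x_k\|^2 .
$$

Thus the theorem also applies to stale gradients with adaptively chosen delays.

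## 3 A Modified Equation for Noisy Momentum Methods

We now apply Theorem 2.1 to the tangent planes at the iterates of (2). The required budget is of order

$$
\delta=\begin{cases}h\sqrt L,&\theta\ge\frac12,\\[2pt] hL,&0\le\theta<\frac12.\end{cases} \tag{6}
$$

**Theorem 3.1.** *For every $q\ge1$ there are $C,\delta_0>0$, depending only on $q$ and the fixed data of Section 1, such that the following holds. Let $f\in\mathcal F_{\mu,L}$, let $W$ be admissible with level $\sigma$, and suppose that $\delta\le\delta_0$ and*

$$
f(x_0)-f^*+\|x_0-x^*\|^2+\sigma^2\le1. \tag{7}
$$

*For every $\varepsilon\in(0,1]$ there are a deterministic $\hat f\in\mathcal F_{\mu,\infty}$ on some $\mathbb R^{d+d'}$, with minimum value $f^*$ at $(x^*,0)$, and a deterministic $z_0$, such that*

$$
\|z_0\|\le\varepsilon,\qquad\hat f(x_0,z_0)\le f(x_0)+\varepsilon .
$$

*The solution $\hat X$ of (1) with objective $\hat f$, initial point $(x_0,z_0)$ and input $(W,0)$ satisfies*

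$$
\|\hat X(t_k)-(x_k,0)\|\le\varepsilon\quad\text{and}\quad f(x_k)\le\hat f(\hat X(t_k))+\varepsilon\qquad\text{for all }k\le N
$$

*with probability at least $1-C(\delta/\varepsilon)^q$.*

The proof is in Appendix A.2. The comparison of function values is one-sided because $\hat f$ also counts energy that the algorithm has dissipated.

**Remark 3.2 (Role of the gradient correction).** Each switch costs $O(h^2L)$, so $N$ switches cost $O(hL)$ for any $\theta$. After summation by parts, however, the leading part of the total cost is a positively weighted sum of the terms

$$
\big(\tfrac12-\theta\big)h^2\|\nabla\bar f(x_k)\|^2 .
$$

For $\theta\ge\frac12$ these terms are nonpositive. The gradient correction therefore lowers the number of steps that the theorem requires from order $L$ to order $\sqrt L$.

**Remark 3.3 (Comparison with the state of the art).** The modified equations for SDEs of Shardlow [2006], Zygalakis [2011] and Debussche and Faou [2012] approximate a scheme in law, as do the models of stochastic gradient methods of Li et al. [2019]. Their error bounds involve higher derivatives of $f$. Theorem 3.1 is pathwise, needs only a Lipschitz gradient, and preserves the equation, the noise and the convexity class. The price is a larger dimension and a larger smoothness constant.

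## 4 Transfer of Convergence Guarantees

Fix $c_1,c_2\ge0$ and $c_3,c_4,c_5>0$, and put

$$
\begin{aligned}
\mathcal P(x)&=c_1(f(x)-f^*)+c_2\|x-x^*\|^2,\\
\mathcal I&=c_3(f(x_0)-f^*)+c_4\|x_0-x^*\|^2+c_5\sigma^2 .
\end{aligned}
$$

Fix also one of two noise classes: all admissible inputs, or all Brownian motions with a possibly singular covariance of trace at most $\sigma^2$. Define the worst-case constants

$$
K_\infty=\sup_{f\in\mathcal F_{\mu,\infty}}\frac{\mathbb E\,\mathcal P(X(T))}{\mathcal I},\qquad
K(N,L)=\sup_{f\in\mathcal F_{\mu,L}}\frac{\mathbb E\,\mathcal P(x_N)}{\mathcal I}.
$$

Here $X$ solves (1) and $x_N$ is given by (2). The suprema also range over the dimension, $x^*$, $x_0$, $\sigma$ and the noise in the chosen class, subject to $\mathcal I>0$.

**Theorem 4.1.** *The constant $K_\infty$ is finite. For every $\eta\in(0,1)$ there are $C,\delta_0>0$, independent of $N$ and $L$, such that*

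$$
K(N,L)\le K_\infty+C\delta^{1-\eta}\qquad\text{whenever }\delta\le\delta_0 .
$$

*Moreover, $K(N,L)\to K_\infty$ along every sequence with $L\to\infty$ and $\delta\to0$.*

The proof is in Appendix A.3. Upper bounds for the SDE thus pass to the method, however they were proved. In the other direction, bad examples for the method in this limit give bad examples for the SDE. Since $K_\infty$ does not depend on $\theta$, no fixed gradient correction improves the limiting worst-case constant.

**Remark 4.2 (An example).** Take $b=1$ and $a(t)=3/(t+c)$ with $c>0$. Itô's formula for the Lyapunov function $(t+c)^2(f(X)-f^*)+2\|X-x^*+\frac{t+c}2V\|^2$ of Su et al. [2016] gives

$$
(T+c)^2\,\mathbb E[f(X(T))-f^*]\le c^2(f(x_0)-f^*)+2\|x_0-x^*\|^2+\frac{(T+c)^3-c^3}{6}\,\sigma^2 .
$$

By Theorem 4.1, the same bound holds for $x_N$ up to a factor $1+O(\delta^{1-\eta})$, for every $\theta$.

**Remark 4.3 (Limitations).** Our constants depend on $T$, $a$ and $b$, and $\delta$ must be small. We do not cover the full step-size $1/L$ or a friction that is singular at the initial time. In particular, we do not cover the schedule of the NNAG method of Maskan et al. [2023], whose correction parameter also grows with $k$. Guarantees that depend on the dimension or the smoothness constant, or that need nondegenerate noise, do not transfer by this argument.

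## 5 Related Work

Several works translate proofs between continuous and discrete time. Sanz-Serna and Zygalakis [2021] relate the Lyapunov functions of the two settings. Ushiyama et al. [2023] discretize given Lyapunov arguments with weak discrete gradients. For noisy gradients, Laborde and Oberman [2020] analyze accelerated methods through Lyapunov functions of ODEs. Walton [2026] converts finite-time Lyapunov estimates for an SDE into bounds for stochastic gradient methods, which is the closest earlier work in aim. Theorem 4.1 uses only the statement of the continuous-time bound, and it also gives a converse.

Without noise, exact asymptotic rates are known for NAG with constant parameters [Pokutta and Stellato, 2026] and for the ODE with constant friction [Pasechnyuk-Vilensky and Takáč, 2026]. Orvieto and Lucchi [2019] prove shadowing for the unmodified objective under contraction or hyperbolicity assumptions. Goujaud et al. [2023] show that the heavy ball method with constant parameters does not accelerate on $\mathcal F_{\mu,L}$, which is consistent with the two cases in (6).

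Our construction borrows three ideas. Storing dissipated energy in oscillators goes back to Ford et al. [1965]. Embedding prescribed dynamics in a higher-dimensional potential well, without a convexity requirement, appears in Tao [2017]. The extension step is the smooth convex interpolation theorem of Taylor et al. [2017] and Azagra and Mudarra [2017].

## 6 Conclusion

For smooth schedules on a finite interval and small steps, we showed that a noisy momentum method follows the low-resolution SDE of a modified convex objective with high probability. The dimension-free worst-case constants of the method and of the SDE therefore agree in the limit. It remains open whether this persists with noise at the step-size $1/L$, how many added variables are needed, and whether the result extends to non-Euclidean Bregman Lagrangians.

## A Appendix

### A.1 Proof of Theorem 2.1

Use $\int_0^t\sqrt b$ as the time variable. This replaces $b$ by $1$, the friction by the $C^1$ function $(a+\dot b/(2b))/\sqrt b$, and $W$ by $\int\sqrt b\,dW$. The last integral is defined by parts and generates the same filtration as $W$. The function $A$ becomes the integral of the new friction. We may therefore assume $b=1$.

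Put

$$
\rho(y)=\int_1^2e^{\mathrm iyv}\,dv,\qquad c_*=\inf_{y\in\mathbb R}\big(1+\operatorname{Re}\rho(y)\big).
$$

Since $|\rho(y)|=|\sin(y/2)|/|y/2|$ and $\rho(0)=1$, we have $c_*>0$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

#### Step 1. Reduction to finitely many bits

The inequality (5) is strict. After removing probability $\varepsilon/3$ from $\mathcal G$, we can therefore find constants $M$ and $0<\kappa\le c_*B_0/4$ such that

- $\|X\|$, $\|V\|$, $B$ and the coefficients of all $\ell_k$ are bounded by $M-1$;
- $B/2\ge(\bar f-\ell_k)(X)+3\kappa$ on each $[t_k,t_{k+1}]$.

Consider the following perturbation of size $\iota\in(0,1]$. Replace each $\ell_k$, $k\ge1$, by an affine minorant whose coefficients are within $\iota$ of its own. Replace the switch at $t_k$ by the convex combination with weight $\chi((t-t_k)/\Delta)$, where $\Delta\le\iota$. We call $[t_k,t_k+\Delta]$ a *ramp*. This gives affine minorants $U(\cdot,t)$ that are smooth in $t$. Let $\tilde X$ solve (3) with $\nabla\ell_k+\mu X$ replaced by $\nabla_xU(\cdot,t)+(\mu+\iota)\tilde X$, and let

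$$
\dot{\tilde B}=-a\tilde B-\partial_tU(\tilde X,t),\qquad\tilde B(0)=B_0 . \tag{8}
$$

By Gronwall's inequality, position and velocity change by $O(\iota)$. Outside the ramps, $\tilde B=B+O(\iota)$. On a ramp, $\tilde B$ is within $O(\iota)$ of the convex combination of $B(t_k-)$ and $B(t_k+)$ with the same weight. The inequality (5) is affine in the pair $(\ell_k,B)$. Hence, for small $\iota$,

$$
\|\tilde X\|,\ \|\dot{\tilde X}\|,\ \tilde B\le M,\qquad
\tfrac12\tilde B\ge\bar f(\tilde X)-U(\tilde X,t)+2\kappa . \tag{9}
$$

Fix such an $\iota$, small enough that also $\|\tilde X-X\|\le\varepsilon/2$, $|f(\tilde X)-f(X)|\le\varepsilon/2$ and $\iota\|x_0\|^2\le\varepsilon$.

We now choose the perturbed minorants. Let $Y$ solve

$$
d\dot Y=-(a\dot Y+(\mu+\iota)Y)\,dt-dW,\qquad Y(0)=\dot Y(0)=0 .
$$

The paths $Y$ and $W$ on $[0,t_k]$ determine each other. Their $\sigma$-field is generated by countably many bits $\mathbf 1\{\langle v,Y(t')\rangle>c\}$, where $t'\in(0,t_k)$ is not a partition point and $\mathbb P(\langle v,Y(t')\rangle=c)=0$. So, after removing probability $\varepsilon/3$, each $\ell_k$ is within $\iota$ of a minorant that is a function of finitely many such bits. Let $\lambda\in\{0,1\}^J$ list all the bits used.

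Since $Y$ is continuous, after removing another $\varepsilon/3$ we can find $\varrho>0$ and disjoint closed intervals $I_1,\dots,I_J$ of positive length with the following properties. Each $I_i$ lies in the same open cell of the partition as the time of its bit. On $I_i$, the quantity $\langle v_i,Y\rangle-c_i$ is at least $\varrho$ if $\lambda_i=1$, and is nonpositive if $\lambda_i=0$. We call these intervals *gates* and number them in order of time.

Call the remaining event $\mathcal G'$, so that $\mathbb P(\mathcal G')\ge\mathbb P(\mathcal G)-\varepsilon$. Choose $\Delta$ and $d_0>0$ so that the ramps, the gates and the points $0,T$ are at mutual distances at least $d_0$.

For every $\lambda\in\{0,1\}^J$ we now have a deterministic function $U^\lambda(x,t)$. It varies in $t$ only on ramps, and it depends on $\lambda_i$ only from the first ramp after $I_i$ onwards. By linearity, $\tilde X=Y+x^\lambda$, where $x^\lambda$ is the deterministic solution without noise.

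Let $\chi_i$ be the rescaling of $\chi$ that rises across $I_i$, and define

$$
\phi_i^\lambda(t)=\pi\lambda_i\chi_i(t),\qquad
\omega_i^\lambda(x,t)=\pi\dot\chi_i(t)\,\chi\Big(\frac{\langle v_i,x-x^\lambda(t)\rangle-c_i}{\varrho}\Big).
$$

The function $\omega_i^\lambda$ is $C^2$ and depends only on $\lambda_1,\dots,\lambda_{i-1}$. On $\mathcal G'$, for the realized $\lambda$,

$$
\omega_i^\lambda(\tilde X(t),t)=\dot\phi_i^\lambda(t). \tag{10}
$$

All these data are now fixed. Constants below may depend on them, but not on the large integer $n$ or on the path in $\mathcal G'$.

#### Step 2. The oscillators

The added coordinates $z_{m,j}$ are indexed by a block $m\in\{0,1\}^J$ and by $j\in\{1,\dots,n^2\}$. Let $\Omega$ multiply $z_{m,j}$ by $\nu_j=n+j/n$, and write $\xi=\Omega z$. Let $\Pi_i$ be the projection onto the blocks with $m_i=1$. Define real vectors $E^\lambda(t)$ and $H^\lambda(t)$ by

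$$
\big(E^\lambda(t)+\mathrm iH^\lambda(t)\big)_{m,j}=\frac{2^{(1-J)/2}}n\exp\Big(\mathrm i\big(\nu_jt+\langle m,\phi^\lambda(t)\rangle\big)\Big).
$$

For a fixed smooth $\psi$ and $|t|\le2T$, comparison with a Riemann sum gives

$$
\frac1{n^2}\sum_j\psi(\nu_j/n)e^{\mathrm i\nu_jt}=\int_1^2\psi(v)e^{\mathrm intv}\,dv+O(1/n). \tag{11}
$$

The right-hand side is $O(1/(n|t|))$. Consequently,

$$
\begin{aligned}
|\langle E^\lambda(t),E^{\lambda'}(t')\rangle|&\le|\rho(n(t-t'))|+|\rho(n(t+t'))|+O(1/n),\\
\|E^\lambda(t)\|^2&=1+O(1/(nt)).
\end{aligned} \tag{12}
$$

We always have $\|E^\lambda(t)\|^2\le2$. Before the first gate, $\|E^\lambda(t)\|^2=1+\operatorname{Re}\rho(2nt)+O(1/n)\ge c_*-o(1)$.

Suppose that $\lambda_i\ne\lambda_i'$ and that both $t$ and $t'$ come after $I_i$. Then the inner product in (12) is exactly zero, because changing $m_i$ changes the sign of exactly one factor.

A *centre* is a tuple $o=(\lambda,t,x_o,B)$ with $t\in[0,T]$, $\|x_o\|\le M$ and $0<B\le M$, such that $\xi_o=\sqrt B\,E^\lambda(t)$ satisfies

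$$
\tfrac12\|\xi_o\|^2\ge\bar f(x_o)-U^\lambda(x_o,t)+\kappa . \tag{13}
$$

In particular, $\frac12\|\xi_o\|^2\ge\kappa$ and $B\ge\kappa$.

On $\mathcal G'$ and for large $n$, the tuple $(\lambda,t,\tilde X(t),\tilde B(t))$ is a centre for every $t$. For $t\ge n^{-1/2}$ this follows from (9) and (12). For smaller $t$, the left side of (13) is at least $c_*B_0/2-o(1)\ge2\kappa-o(1)$. The right side is $\kappa+o(1)$, because $\ell_0(x_0)=\bar f(x_0)$.

Call two centres *linked* if $|t-t'|\le n^{-1/2}$ and their bits agree on every gate that ends before $\min(t,t')$. Uniformly over centres,

$$
\begin{aligned}
\text{linked}&\ \Longrightarrow\ U^\lambda(\cdot,t)-U^{\lambda'}(\cdot,t')=o(1)\text{ on bounded sets},\\
\text{not linked}&\ \Longrightarrow\ \langle\xi_o,\xi_{o'}\rangle=o(1).
\end{aligned} \tag{14}
$$

#### Step 3. The potential near the centres

Let $\mathcal B_o$ be the open ball of radius $r$ around $(x_o,\xi_o)$ in the variables $(x,\xi)$. The small constant $r$ is independent of $n$. The *zone* of a ramp or gate is its $d_0/3$-neighbourhood.

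Suppose first that the time $t$ of $o$ lies in a ramp zone. The phases are constant near $t$, so $\dot H^\lambda=\Omega E^\lambda$ and $\|\dot E^\lambda\|\le3n$ there. We read the time from $\xi$ by solving

$$
\langle\xi,\,n\Omega^{-1}H^\lambda(\tau)\rangle=0,\qquad|\tau-t|\le\frac1{10n}. \tag{15}
$$

By (11), the left side at $\tau=t$ is $O(\|\xi-\xi_o\|+1/n)$. Its derivative in $\tau$ is $n\langle\xi,E^\lambda(\tau)\rangle$. For small $r$ and large $n$, this is at least $n\sqrt B/2$ on the whole interval. Hence (15) has a unique solution $\tau(\xi)$, and

$$
n|\tau(\xi)-t|\le C\big(\|\xi-\xi_o\|+1/n\big),\qquad
\nabla_z\tau=-\frac{H^\lambda(\tau)}{\langle\xi,E^\lambda(\tau)\rangle}. \tag{16}
$$

As a function of $(n\tau,\xi)$, the left side of (15) has bounded derivatives of every fixed order. By the implicit function theorem, the first two derivatives of $\tau$ with respect to $\xi$ are $O(1/n)$.

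If $t$ lies in a gate zone, define $\tau(\xi)$ by (15) with the inner product restricted to the block $m=0$, whose phase is always zero. The lower bound on the derivative acquires the fixed factor $2^{-J}$. The bounds on $\tau-t$ and on the derivatives of $\tau$ remain valid.

On $\mathcal B_o$, define

$$
F_o(x,\xi)=\tfrac12\|\xi\|^2+\tfrac\iota2\|x\|^2+U^\lambda(x,t)+\Psi_o(x,\xi), \tag{17}
$$

where

$$
\Psi_o=\begin{cases}
U^\lambda(x,\tau(\xi))-U^\lambda(x,t)&\text{if $t$ is in a ramp zone},\\
\omega_i^\lambda(x,\tau(\xi))\,\langle\xi,\Pi_i\Omega^{-1}\xi\rangle&\text{if $t$ is in the zone of }I_i,\\
0&\text{otherwise}.
\end{cases}
$$

In every case, with derivatives taken in $(x,\xi)$,

$$
\|\Psi_o\|_{C^2(\mathcal B_o)}=O(1/n). \tag{18}
$$

We check that these formulas agree on overlaps. If $\mathcal B_o$ meets $\mathcal B_{o'}$, then $\|\xi_o-\xi_{o'}\|\le2r$. For $r^2\le\kappa/2$, (14) forces the centres to be linked. There are two cases.

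- One of $t,t'$ lies outside all zones. Then $\Psi_o=\Psi_{o'}=0$ and $U^\lambda(\cdot,t)=U^{\lambda'}(\cdot,t')$.
- Both lie in the same zone. Then $\langle E^\lambda(t),E^{\lambda'}(t')\rangle\ge1-Cr^2-O(1/n)$, so (12) gives $n|t-t'|\le Cr$ for large $n$. The two centres use the same equation (15). By (16), for small $r$ both roots lie in the interval of uniqueness of $o$, so they coincide. The functions $U^\lambda$ and $\omega_i^\lambda$ in use depend only on bits that the centres share.

Thus $F_o=F_{o'}$ on the overlap, and (17) defines a single $C^2$ function $F$ on $\bigcup_o\mathcal B_o$.

#### Step 4. Convex extension

Let $\mathcal U$ be the union of the concentric balls of a smaller fixed radius $r'\le r/4$. For $u=(x,\xi)$ and $u'=(x',\xi')$ in $\mathcal U$, with centres $o$ and $o'$, put

$$
\mathcal D(u,u')=F(u')-F(u)-\langle\nabla F(u),u'-u\rangle .
$$

If $\|u-u'\|\le r/2$, the segment between the two points lies in $\mathcal B_o$. There $\frac\iota2I\preceq\nabla^2F\preceq2I$ by (18). Hence

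$$
\mathcal D(u,u')\ge\tfrac\iota{16}\|\nabla F(u)-\nabla F(u')\|^2 .
$$

If $\|u-u'\|>r/2$, we use (17), (18) and the fact that $U^\lambda$ is affine in $x$:

$$
\mathcal D(u,u')=\tfrac12\|\xi-\xi'\|^2+\tfrac\iota2\|x-x'\|^2+U^{\lambda'}(x',t')-U^\lambda(x',t)+O(1/n).
$$

For linked centres, this is at least $\iota r^2/8-o(1)$. For centres that are not linked, (14), (13) and $U^\lambda\le\bar f$ give

$$
\begin{aligned}
\mathcal D(u,u')&\ge\tfrac12\|\xi_o\|^2+\Big(\tfrac12\|\xi_{o'}\|^2+U^{\lambda'}(x_{o'},t')-\bar f(x_{o'})\Big)-Cr'-o(1)\\
&\ge2\kappa-Cr'-o(1).
\end{aligned}
$$

Adjoin the origin to $\mathcal U$, with value $0$ and gradient $0$. By (13), $\bar f\ge0$ and $U^\lambda(0,t)\le\bar f(0)=0$,

$$
\begin{aligned}
\mathcal D(0,u)&=F(u)\ge\kappa-Cr'-o(1),\\
\mathcal D(u,0)&=\tfrac12\|\xi\|^2+\tfrac\iota2\|x\|^2-U^\lambda(0,t)+O(1/n)\ge\kappa-Cr'-o(1).
\end{aligned}
$$

Fix $r'$ with $Cr'\le\kappa/2$. The gradients are bounded on $\mathcal U$. Hence, for large $n$, there is $\Lambda$ such that

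$$
\mathcal D(u,u')\ge\frac1{2\Lambda}\|\nabla F(u)-\nabla F(u')\|^2\qquad\text{for all }u,u'\in\mathcal U\cup\{0\}. \tag{19}
$$

We recall why (19) gives an extension. The function

$$
y\mapsto\sup_{u\in\mathcal U\cup\{0\}}\Big\{\langle y,u\rangle-F(u)+\frac1{2\Lambda}\|y-\nabla F(u)\|^2\Big\}
$$

is finite and $1/\Lambda$-strongly convex. By (19), the supremum at $y=\nabla F(u)$ is attained at $u$, so $u$ is a subgradient there. Its conjugate is therefore convex and $\Lambda$-smooth, and has the prescribed values and gradients. Denote this extension again by $F$, and set

$$
\hat f(x,z)=F(x,\Omega z)+\tfrac\mu2\big(\|x\|^2+\|z\|^2\big),\qquad z_0=\sqrt{B_0}\,\Omega^{-1}E^\lambda(0).
$$

The point $z_0$ does not depend on $\lambda$, and $\|z_0\|=O(1/n)$. Since $\|E^\lambda(0)\|^2=2$,

$$
\hat f(x_0,z_0)=f(x_0)+B_0+\tfrac\iota2\|x_0\|^2+O(n^{-2}).
$$

This proves the first assertion.

#### Step 5. Tracking

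Fix a path in $\mathcal G'$ with bits $\lambda$, and write $\hat X=(X',Z)$. Put

$$
\zeta=\Omega Z+\mathrm i\dot Z,\qquad
\zeta_*=\sqrt{\tilde B}\,(E^\lambda-\mathrm iH^\lambda),\qquad
e=\|X'-\tilde X\|+\|\zeta-\zeta_*\| .
$$

Then $e(0)=0$. As long as $e<r'$, formula (17) applies with the centre $(\lambda,t,\tilde X(t),\tilde B(t))$.

The noise cancels in the equation for $X'-\tilde X$. By (18), this difference solves a linear equation with bounded coefficients and forcing $O(1/n)$. So $\|X'-\tilde X\|=O(1/n)$.

The added variables satisfy

$$
\dot\zeta=-\mathrm i\Omega\zeta-\mathrm i\big(a\dot Z+\mu Z+\nabla_z\Psi_o\big).
$$

Let $\Phi(t)=\sum_i\dot\phi_i^\lambda(t)\Pi_i$. Using (16) in ramp zones and (10) in gate zones, we obtain

$$
\nabla_z\Psi_o=\frac{\partial_tU^\lambda(\tilde X,t)}{\tilde B}\operatorname{Im}\zeta_*+2\Phi\operatorname{Re}\zeta_*+O(e+1/n).
$$

By (8), the function $c=a+\partial_tU^\lambda(\tilde X,t)/\tilde B$ equals $-\dot{\tilde B}/\tilde B$. Therefore

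$$
\begin{aligned}
\dot\zeta&=-\mathrm i\Omega\zeta-\tfrac c2(\zeta_*-\overline{\zeta_*})-\mathrm i\Phi(\zeta_*+\overline{\zeta_*})+O(e+1/n),\\
\dot\zeta_*&=-\mathrm i\Omega\zeta_*-\tfrac c2\zeta_*-\mathrm i\Phi\zeta_* .
\end{aligned}
$$

Subtracting gives

$$
\frac d{dt}\Big(e^{\mathrm i\Omega t}(\zeta-\zeta_*)\Big)=e^{2\mathrm i\Omega t}\Big[\big(\tfrac c2-\mathrm i\Phi\big)e^{-\mathrm i\Omega t}\overline{\zeta_*}\Big]+O(e+1/n).
$$

By (9), the vector in square brackets is bounded and Lipschitz in $t$, uniformly in $n$. Since $\|\Omega^{-1}\|\le1/n$, integration by parts shows that the integral of the first term is $O(1/n)$. Hence

$$
e(t)\le\frac Cn+C\int_0^te ,
$$

and $e=O(1/n)$. For large $n$, the function $e$ never reaches $r'$, so this estimate holds on all of $[0,T]$.

It follows that $\|\hat X-(\tilde X,0)\|=O(1/n)$. By (13) and (17), also $\hat f(\hat X)\ge f(\tilde X)+\kappa-O(1/n)$. Together with the choice of $\iota$ in Step 1, this proves the second assertion. ∎

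### A.2 Proof of Theorem 3.1

Assume $x^*=0$ and $f^*=0$. Put $G_k=\nabla f(x_k)$ and $g_k=\nabla\bar f(x_k)$. Both vectors have squared norm at most $2Lf(x_k)$. Note also that $h\le h\sqrt L\le\delta$.

We write $\mathcal O(y)$ for a random quantity whose maximum over $k$ (or $t$) has $L^q$ norm at most $C_qy$ for every finite $q$. These bounds multiply by Hölder's inequality. The Burkholder–Davis–Gundy (BDG) inequality is used in its dimension-free form.

We first record two elementary estimates. Let $\delta_0$ be so small that $\theta h^2L\max b\le\frac12$. For any vectors $y_k$, define

$$
Q_k(y)=\tfrac12h^2b_k\|y_k\|^2-\tfrac\theta2h^2b_{k-1}\big(\|y_k\|^2+\|y_{k-1}\|^2\big).
$$

Then

$$
\begin{aligned}
&\tfrac12h^2b_k\|y_k\|^2-\theta hb_{k-1}\langle y_k,hy_{k-1}+w_{k-1}\rangle-\tfrac1{2L}\|y_k-y_{k-1}\|^2\\
&\qquad\le Q_k(y)-\theta hb_{k-1}\langle y_{k-1},w_{k-1}\rangle+Ch^2L\|w_{k-1}\|^2 .
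\end{aligned} \tag{20}
$$

Indeed, polarizing $\langle y_k,y_{k-1}\rangle$ uses at most half of the negative square. Young's inequality for $\langle y_k-y_{k-1},w_{k-1}\rangle$ uses the other half.

Next, let $v$ be a fixed positive Lipschitz function. In $\sum_{j=1}^kv(t_j)Q_j(y)$, the coefficient of $h^2\|y_j\|^2$ is nonpositive for $j=0$, equals $(\frac12-\theta)v(t_j)b_j+O(h)$ for $0<j<k$, and is bounded for $j=k$. By (6), for $y=G$ or $y=g$,

$$
\sum_{j=1}^kv(t_j)Q_j(y)\le C\delta\Big(f(x_k)+h\sum_{j<k}f(x_j)\Big). \tag{21}
$$

**Lemma A.1.** *Under the assumptions of Theorem 3.1, the quantities $f(x_k)$, $p_k$ and $x_k$ are $\mathcal O(1)$, and $x_{k+1}-x_k=\mathcal O(h)$.*

*Proof.* Extend (2) by one step, with $w_N=0$, $\beta_N=1$ and $b_{N+1}=b_N$. Put

$$
\mathcal E_k=f(x_k)+\frac{\|p_{k+1}\|^2}{2b_{k+1}} .
$$

The momentum update gives

$$
\frac{\|p_{k+1}\|^2}{2\beta_k^2b_k}=\frac{\|p_k\|^2}{2b_k}-\langle p_k,hG_k+w_k\rangle+\frac{b_k}2\|hG_k+w_k\|^2 .
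$$

Convexity, smoothness and the position update give

$$
f(x_k)-f(x_{k-1})\le\big\langle G_k,\,hp_k-\theta hb_{k-1}(hG_{k-1}+w_{k-1})\big\rangle-\tfrac1{2L}\|G_k-G_{k-1}\|^2 .
$$

Add these relations and use (20) and $\beta_k^2b_k=b_{k+1}(1+O(h))$:

$$
\begin{aligned}
\mathcal E_k-\mathcal E_{k-1}\le{}&Ch\,\mathcal E_k+Q_k(G)+C\big(\|w_k\|^2+\|w_{k-1}\|^2\big)\\
&+\langle hb_kG_k-p_k,w_k\rangle-\theta hb_{k-1}\langle G_{k-1},w_{k-1}\rangle .
\end{aligned}
$$

Also $\mathcal E_0\le C(1+\|w_0\|^2)$. Let $\mathcal M$ be the sum of the maximal absolute values of the two martingales whose increments appear in the last line. For small $\delta_0$, (21) and the discrete Gronwall inequality yield

$$
\max_k\mathcal E_k\le C\Big(1+\sum_k\|w_k\|^2+\mathcal M\Big).
$$

Both martingales are stochastic integrals against $W$ with integrands of norm at most $C(\max_k\mathcal E_k)^{1/2}$. By BDG,

$$
\Big\|\sum_k\|w_k\|^2\Big\|_q\le C_q,\qquad\|\mathcal M\|_q\le C_q\big\|\max_k\mathcal E_k\big\|_q^{1/2}.
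$$

These norms are finite because $\nabla f$ is Lipschitz. It follows that $\mathcal E_k=\mathcal O(1)$. The remaining claims follow from (7) and

$$
x_{k+1}-x_k=hp_{k+1}-\theta h\,(p_k-p_{k+1}/\beta_k).\qquad∎
$$

Let $\ell_k$ be the tangent plane of $\bar f$ at $x_k$. Since $x_k$ depends only on $w_0,\dots,w_{k-1}$, this is a feedback rule. Let $(X,V)$ be its trajectory (3), and write $X_k=X(t_k)$ and $V_k=V(t_k)$.

**Lemma A.2.** *We have $V_k-p_k=\mathcal O(h)$, and $X(t)-x_k=\mathcal O(h)$ for $|t-t_k|\le h$.*

*Proof.* Write $a_k=a(t_k)$. Variation of constants in the linear equation (3), and expansion of (2), give

$$
\begin{aligned}
X_{k+1}&=X_k+hV_k-\tfrac12h^2b_kg_k+R_k,\\
V_{k+1}&=V_k-h(a_kV_k+\mu b_kX_k)-b_k(hg_k+w_k)+\tfrac12h^2\big(a_kb_k-\dot b(t_k)\big)g_k+R_k,\\
x_{k+1}&=x_k+hp_k-(1+\theta)h^2b_kg_k+R_k,\\
p_{k+1}&=p_k-h(a_kp_k+\mu b_kx_k)-b_k(hg_k+w_k)+h^2a_kb_kg_k+R_k .
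\end{aligned} \tag{22}
$$

The remainder $R_k$ differs from line to line. Each has the form

$$
\int_{t_k}^{t_{k+1}}O(h)\,dW+O(h^2)\big(\|X_k\|+\|V_k\|+\|x_k\|+\|p_k\|+h\|g_k\|\big),
$$

with a deterministic scalar integrand. Moreover,

$$
hg_k=\frac{p_k-p_{k+1}/\beta_k}{b_k}-w_k-h\mu x_k .
$$

Summation by parts, Lemma A.1 and BDG therefore give $\sum_{j<k}v(t_j)h^2g_j=\mathcal O(h)$ for each fixed Lipschitz function $v$. All the coefficients of $h^2g_k$ in (22) are of this kind.

Subtract the last two lines of (22) from the first two and sum. The quantity $D_k=\|X_k-x_k\|+\|V_k-p_k\|$ then satisfies

$$
D_k\le Ch\sum_{j<k}D_j+\mathcal O(h),
$$

so $D_k=\mathcal O(h)$. Between grid points, (3) and $hg_k=\mathcal O(1)$ give $V(t)=\mathcal O(1)$. This proves the lemma. ∎

We now bound the cost of switching. Put $u_k=X_k-x_{k-1}=\mathcal O(h)$ and $r_k=\langle g_k,u_{k+1}\rangle=\mathcal O(h\sqrt L)$. Convexity and smoothness of $\bar f$ give

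$$
(\ell_k-\ell_{k-1})(x_{k-1})\le-\tfrac1{2L}\|g_k-g_{k-1}\|^2 .
$$

Hence, for $1\le k<N$,

$$
\begin{aligned}
S_k&\le\langle g_k-g_{k-1},u_k\rangle-\tfrac1{2L}\|g_k-g_{k-1}\|^2\\
&=r_k-r_{k-1}-\langle g_k,u_{k+1}-u_k\rangle-\tfrac1{2L}\|g_k-g_{k-1}\|^2 .
\end{aligned}
$$

By the first line of (22), the position update in (2) and Lemma A.2,

$$
u_{k+1}-u_k=-\tfrac12h^2b_kg_k+\theta hb_{k-1}(hg_{k-1}+w_{k-1})+\int_{t_k}^{t_{k+1}}O(h)\,dW+\mathcal O(h^2).
$$

Substituting this and applying (20), we obtain

$$
\begin{aligned}
S_k\le{}&r_k-r_{k-1}+Q_k(g)+Ch^2L\|w_{k-1}\|^2+\mathcal O(h^2\sqrt L)\\
&+\Big\langle g_k,\int_{t_k}^{t_{k+1}}O(h)\,dW\Big\rangle-\theta hb_{k-1}\langle g_{k-1},w_{k-1}\rangle .
\end{aligned}
$$

Multiply by the Lipschitz weight $e^{A(t_k)}$ and take partial sums.

- The terms $r_k-r_{k-1}$ contribute $\mathcal O(h\sqrt L)$, by summation by parts.
- The terms $Q_k(g)$ contribute at most $\mathcal O(\delta)$, by (21).
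- The next two terms contribute $\mathcal O(h^2L+h\sqrt L)$.
- The last line gives two martingales with integrands $\mathcal O(h\sqrt L)$. They are $\mathcal O(h\sqrt L)$ by BDG.

In addition, $(\bar f-\ell_k)(X(t))\le\frac L2\|X(t)-x_k\|^2=\mathcal O(h^2L)$ on $[t_k,t_{k+1}]$. Thus there is a random variable $\Xi=\mathcal O(\delta)$ such that (5) holds whenever $B_0>\Xi$. By Lemma A.2 and convexity, we may enlarge $\Xi$ so that also

$$
\|X_k-x_k\|\le\Xi,\qquad f(x_k)-f(X_k)\le\|G_k\|\,\|X_k-x_k\|\le\Xi\qquad\text{for all }k\le N .
$$

Apply Theorem 2.1 with $B_0=\varepsilon/2$ and accuracy $\min\{\varepsilon/2,(\delta/\varepsilon)^q\}$. Markov's inequality gives $\mathbb P(\Xi\ge\varepsilon/2)\le C_q(\delta/\varepsilon)^q$, and the theorem follows. ∎

### A.3 Proof of Theorem 4.1

Translate so that $x^*=0$ and $f^*=0$. The scaling $(f,x_0,W)\mapsto(c^2f(\cdot/c),cx_0,cW)$ preserves the function classes, the noise classes and the ratios. We may therefore assume equality in (7). Then $\mathcal I$ is bounded above and below by positive constants.

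**Finiteness and the lower limit.** Fix an instance with $f\in\mathcal F_{\mu,L'}$, and let $h\to0$. Lemmas A.1 and A.2 apply with $L'$ in place of $L$. They show that the trajectory (3) solves (1) for $f$ up to an additional force $\mathcal O(L'h)$. By Gronwall's inequality, $x_N$ converges in every $L^q$ to the value $X(T)$ of the solution of (1). Hence

$$
\mathbb E\,\mathcal P(x_N)\to\mathbb E\,\mathcal P(X(T)).
$$

The bound of Lemma A.1 does not depend on the instance, so $K_\infty<\infty$. Along a sequence with $L\to\infty$ and $\delta\to0$, we have $h\to0$, and each fixed instance eventually belongs to $\mathcal F_{\mu,L}$. This gives $\liminf K(N,L)\ge K_\infty$.

**The upper bound.** Take any instance with $f\in\mathcal F_{\mu,L}$, and apply Theorem 3.1. Let $\hat{\mathcal P}$ be the criterion for $\hat f$. The input $(W,0)$ lies in the same noise class as $W$ and has the same level. Therefore

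$$
\mathbb E\,\hat{\mathcal P}(\hat X(T))\le K_\infty(\mathcal I+C\varepsilon).
$$

On the event of Theorem 3.1,

$$
\mathcal P(x_N)\le\hat{\mathcal P}(\hat X(T))+C\varepsilon(1+\|x_N\|).
$$

On its complement, use the Cauchy–Schwarz inequality and Lemma A.1. Since $\hat{\mathcal P}\ge0$, we obtain

$$
\mathbb E\,\mathcal P(x_N)\le K_\infty\mathcal I+C\varepsilon+C_q(\delta/\varepsilon)^{q/2}.
$$

The choices $\varepsilon=\delta^{1-\eta}$ and $q=2/\eta$ give the stated bound. Together with the lower limit, this also proves convergence. ∎
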